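\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bte}{\boldsymbol{\theta}}
\newcommand{\hbte}{\widehat{\boldsymbol{\theta}}}
\newcommand{\hte}{\widehat{\theta}}
\newcommand{\hbe}{\widehat{\beta}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\epsilon}
\newcommand{\al}{\alpha}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\begin{document}

\title{\bf A coordinatewise proof of the Lasso oracle inequality
for linear ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
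\maketitle

\begin{abstract}
Pensky proved a sharp oracle inequality for the weighted Lasso solution of a
linear ill-posed problem in an overcomplete dictionary. Her proof, like those
of the corresponding regression results, passes through a global comparison of
the Lasso criterion at the estimator and at the oracle.

We give a proof that omits this comparison. Varying one coefficient at a time
shows that the error of the estimator has a small scalar product with every
dictionary function, and a scalar product of comparable size and known sign
with every selected one. Any expansion with these two properties satisfies the
oracle inequality, as one sees by completing a square. The theorem is recovered
with its original assumptions, constants and probability, after a necessary
correction of a factor 2 in the printed penalty. The argument uses no
convexity, and it remains valid in situations where the global comparison is
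false.

\vspace{2mm}
\noindent{\bf AMS (2000) Subject Classification}: Primary: 62G05.
Secondary: 62J07.
\end{abstract}


\section{Introduction}
\label{sec:intro}

Let $Q:\calH_1\to\calH_2$ be a bounded linear operator between real Hilbert
spaces, possibly without a bounded inverse. We study the recovery of
$f\in\calH_1$ from
\begin{equation}\label{model}
y=Qf+\sqrt{\eps}\,\eta ,
\end{equation}
where $\eta$ is Gaussian white noise. Thus, for $g\in\calH_2$, the observation
$\lan y,g\ran$ is normal with mean $\lan Qf,g\ran$ and variance
$\eps\|g\|_2^2$.

The classical estimators expand $f$ in one basis adapted to $Q$, such as the
singular basis or a wavelet basis (see, e.g., \cite{cavalier} and
\cite{donoho}). Pensky \cite{pensky} proposed to use an overcomplete dictionary
instead. She estimates the scalar products of $f$ with the dictionary functions
and fits the coefficients by a weighted Lasso. Her main result, Theorem~2 of
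\cite{pensky}, is an oracle inequality with leading constant one and a fast
remainder term. Its compatibility condition concerns the dictionary itself
rather than the image of the dictionary under $Q$.

In regression, fast oracle inequalities for the Lasso were first obtained with
leading constants larger than one (see, e.g., \cite{brt} and \cite{btw}). The
constant one is due to Koltchinskii, Lounici and Tsybakov \cite{klt}, and the
form of the inequality used in \cite{pensky} is due to Sun and Zhang
\cite{sunzhang}. The proof in \cite{pensky} follows Dalalyan, Hebiri and
Lederer \cite{dhl}. The shortest proofs known to us are the one in
\cite{sunzhang} and its versions by van de Geer \cite[Theorem 2.2]{geer} and by
Bellec and Tsybakov \cite[Proposition 4]{bellec}.

All of these proofs with constant one go through the same intermediate
statement. If $L$ is the Lasso criterion, $\hbte$ is its minimizer and
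$f_{\bt}$ is the expansion with coefficients $\bt$, this statement is
equivalent to
\begin{equation}\label{twopoint}
L(\bt)\ \ge\ L(\hbte)+\|f_{\bt}-f_{\hbte}\|_2^2
\qquad\mbox{for all } \bt .
\end{equation}
It is the ``two point inequality'' of \cite{geer} and Lemma~1 of
\cite{bellec}, and it expresses convexity of the penalty. Written out, it
contains a noise term and the difference of two penalties. These then have to
be bounded, split over a set of indices and its complement, and recombined.

Our purpose is to show that this stage can be skipped. Let $a$ and $b$ be the
penalty level minus and plus the noise level, and let $\nu_j$ be the weight of
the dictionary function $\ph_j$. Minimality in the $j$-th coefficient alone
shows that $c_j=\lan f-f_{\hbte},\ph_j\ran$ satisfies
\begin{equation}\label{idea}
|c_j|\le b\,\nu_j,\qquad c_j\hte_j\ge a\,\nu_j|\hte_j| .
\end{equation}
From this point on the data, the noise and the criterion play no role. The
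oracle inequality follows by inserting \eqref{idea}, term by term, into the
expansion of one square.

Several ingredients are borrowed. Relations \eqref{idea} are the
Karush--Kuhn--Tucker conditions with the noise absorbed in the constants.
Reading those conditions as statements about correlations is familiar from
\cite{lars}, and Ye and Zhang \cite{yezhang} used the signs of the $c_j$ to
define their sign-restricted cones. The constants $a$ and $b$ also arise at the
end of the usual calculation (see, e.g., \cite{elsener} and \cite{geer}). Our
last step, which applies the compatibility condition and completes a square, is
that of \cite{sunzhang} and \cite{dhl}. What we add is the direct passage from
\eqref{idea} to that step.

Section~\ref{sec:notations} fixes the notation and Section~\ref{sec:lasso}
states the theorems. Section~\ref{sec:convexity} shows that the proof does not
contain \eqref{twopoint} in disguise. Section~\ref{sec:mixture} treats
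continuous mixtures, and Section~\ref{sec:discussion} compares the argument
with the earlier ones. All proofs are in Section~\ref{sec:proofs}. Statements
of \cite{pensky} are numbered as in its arXiv version.


\section{Notations}
\label{sec:notations}

\begin{itemize}
\item The scalar product and the norm in either Hilbert space are
$\lan\cdot,\cdot\ran$ and $\|\cdot\|_2$.

\item We write $\calP=\{1,\dots,p\}$, where $p\ge2$, and
$J^c=\calP\setminus J$ for $J\subseteq\calP$.

\item The dictionary consists of unit vectors $\ph_1,\dots,\ph_p\in\calH_1$,
which may be linearly dependent. For $\bt\in\RR^p$, put
$f_{\bt}=\sum_j t_j\ph_j$.

\item The projection of $f$ onto
$\calL_J=\mathrm{Span}\{\ph_j,\ j\in J\}$ is $f_{\calL_J}$.

\item Given positive weights $\nu_1,\dots,\nu_p$, put
$|\bt|_J=\sum_{j\in J}\nu_j|t_j|$.
\end{itemize}


\section{Oracle inequalities for the Lasso solution}
\label{sec:lasso}

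The construction of \cite{pensky} needs one assumption, in which $Q^*$ denotes
the adjoint of $Q$.

\medskip\noindent
{\bf (A0)} Each $\ph_j$ equals $Q^*\psi_j$ for some $\psi_j\in\calH_2$.

\medskip\noindent
Put $\nu_j=\|\psi_j\|_2>0$ and $\hbe_j=\lan y,\psi_j\ran$. Since
$\lan Qf,\psi_j\ran=\lan f,\ph_j\ran$, we have
\begin{equation}\label{noise}
\xi_j:=\hbe_j-\lan f,\ph_j\ran\ \sim\ N(0,\eps\nu_j^2).
\end{equation}
The estimator of $f$ is $f_{\hbte}$, where $\hbte$ is any minimizer of
\begin{equation}\label{crit}
L(\bt)=\|f_{\bt}\|_2^2-2\sum_{j=1}^p\hbe_jt_j+2\al\sum_{j=1}^p\nu_j|t_j| .
\end{equation}
The factor 2 in the penalty is explained in Remark~\ref{rem:factor}. Fix
$\tau>0$ and set
\[
\al_0=\sqrt{2\,\eps\,(\tau+1)\log p}.
\]
The slow rate, Theorem~1 of \cite{pensky}, comes out along the way, with
$2(\al+\al_0)$ in place of the original constant $4\al$.

\begin{theorem}\label{th:slow}
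Suppose that {\bf A0} holds and $\al\ge\al_0$. With probability at least
$1-2p^{-\tau}$,
\[
\|f_{\hbte}-f\|_2^2\le\inf_{\bt}\Big[\|f_{\bt}-f\|_2^2
+2(\al+\al_0)\sum_{j=1}^p\nu_j|t_j|\Big].
\]
\end{theorem}

The fast rate involves the weighted compatibility condition of \cite{pensky}
for a number $\mu>1$ and a set $J\subseteq\calP$.

\medskip\noindent
{\bf (A)} The following quantity is positive:
\begin{equation}\label{kappa}
\kappa^2(\mu,J)=\inf\bigg\{
\frac{\|f_{\bd}\|_2^2\,\sum_{j\in J}\nu_j^2}{|\bd|_J^2}\ :\
\bd\ne0,\ \ |\bd|_{J^c}\le\mu|\bd|_J\bigg\}.
\end{equation}

\noindent
As usual, $\kappa(\mu,\emptyset)=\infty$. The infima below run over all
$\bt\in\RR^p$ and all sets $J$ that satisfy {\bf A}.

\begin{theorem}\label{th:fast}
Suppose that {\bf A0} holds and $\al\ge\al_0(\mu+1)/(\mu-1)$. With probability
at least $1-2p^{-\tau}$,
\begin{equation}\label{fast}
\|f_{\hbte}-f\|_2^2\le\inf_{\bt,J}\Big[\|f_{\bt}-f\|_2^2
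+4\al\sum_{j\in J^c}\nu_j|t_j|
+\frac{(\al+\al_0)^2}{\kappa^2(\mu,J)}\sum_{j\in J}\nu_j^2\Big]
\end{equation}
and, in particular,
\begin{equation}\label{fastproj}
\|f_{\hbte}-f\|_2^2\le\inf_{J}\Big[\|f-f_{\calL_J}\|_2^2
+\frac{(\al+\al_0)^2}{\kappa^2(\mu,J)}\sum_{j\in J}\nu_j^2\Big].
\end{equation}
\end{theorem}

For $\al=\al_0(\mu+1)/(\mu-1)$ one has
\[
(\al+\al_0)^2=\frac{4K_0\,\mu^2(\tau+1)}{(\mu-1)^2}\,\eps\log p,
\qquad K_0=2,
\]
so \eqref{fast} and \eqref{fastproj} are exactly the two inequalities of
Theorem~2 of \cite{pensky}. Larger values of $\al$ give the version of that
theorem quoted in \cite{gupta}.

\begin{remark}\label{rem:factor}{\bf (Normalization of the penalty)}
{\rm The criterion displayed in \cite{pensky} has $\al$ where \eqref{crit} has
$2\al$. However, the optimality conditions from which the proof of Lemma~3 of
that paper starts are those of \eqref{crit}. Hence \eqref{crit} defines the
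estimator that is actually analyzed there. The correction cannot be avoided:
we show in Section~\ref{sec:proofs} that \eqref{fast} is false for the
criterion as printed.}
\end{remark}


\section{Discussion of the role of convexity}
\label{sec:convexity}

Our proof uses only an upper and a lower bound on the slope of the penalty. To
make this precise, replace $\al|t_j|$ in \eqref{crit} by $\pi(|t_j|)$, where
\begin{equation}\label{slopes}
\al_-(v-u)\le\pi(v)-\pi(u)\le\al_+(v-u),\qquad 0\le u\le v .
\end{equation}

\begin{corollary}\label{cor:nonconvex}
Suppose that {\bf A0} and \eqref{slopes} hold, with $\al_->\al_0$ and
$\al_++\al_0\le\mu(\al_--\al_0)$. With probability at least $1-2p^{-\tau}$,
every local minimizer of the modified criterion satisfies \eqref{fast}, with
$2(\al_-+\al_+)$ in place of $4\al$ and $\al_++\al_0$ in place of $\al+\al_0$.
\end{corollary}

In this setting \eqref{twopoint} can fail. Take an orthonormal dictionary,
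$\nu_j=1$ and $\pi(x)=x+\min(x,1)$. The corollary applies if $\al_0<1$ and
$\mu$ is large enough. When $2<\hbe_1<3$, the criterion has two local
minimizers in the first coordinate, $\hbe_1-2$ and $\hbe_1-1$. They are at
distance one, while the corresponding values of the criterion differ by
$|5-2\hbe_1|<1$. So \eqref{twopoint} is false at both of them, including the
global minimizer.

The corollary is included only to separate the two methods of proof. It does
not cover penalties whose slope decreases to zero, for which see, e.g.,
\cite{feng} and \cite{loh}.


\section{Recovery of a mixing density}
\label{sec:mixture}

Let $Y_1,\dots,Y_n$ be independent with density $\int g(y|x)f(x)\,dx$, where
the conditional density $g$ is known and $f$ is an unknown square integrable
density. As in \cite{pensky}, assume that
$\ph_j(x)=\int g(y|x)\psi_j(y)\,dy$ with bounded $\psi_j$, and use \eqref{crit}
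with
\[
\hbe_j=\frac1n\sum_{i=1}^n\psi_j(Y_i),\qquad \nu_j=\|\psi_j\|_\infty .
\]

\begin{corollary}\label{cor:mixture}
In this model, the conclusions of Theorems~\ref{th:slow} and~\ref{th:fast} hold
for every $n\ge1$, with $\al_0$ computed from any $\eps\ge1/n$.
\end{corollary}

The choice $\eps=2/n$ gives Theorem~4 of \cite{pensky} without its lower bound
on the sample size.


\section{Discussion}
\label{sec:discussion}

Once the noise has been bounded, the proofs in \cite{bellec}, \cite{dhl},
\cite{pensky} and \cite{sunzhang} take the following steps.
\begin{enumerate}
\item Derive \eqref{twopoint} from the optimality conditions.
\item Expand the squares to bring in $f$ and a noise term.
\item Bound the noise term by duality of the $\ell_1$ and $\ell_\infty$ norms.
\item Bound the difference of the two penalties on $J$ and on $J^c$, and merge
the result with the bound on the noise term.
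\item Apply the compatibility condition and complete a square.
\end{enumerate}
The proof below keeps the expansion of a square and step~5. Step~1 disappears,
since only minimality in one real variable is used. Steps 3 and 4 shrink to the
scalar inequalities \eqref{idea} and \eqref{termwise}. The Gram matrix and the
projection of $f$ onto the span of the whole dictionary, both used in
\cite{pensky}, are not needed either.

The earlier proofs are already short, so the saving in length is modest, and
the inequality itself is not new. The simplification consists in removing their
central intermediate statement. What remains is Lemma~\ref{lem:main}, which
involves no data and no optimization problem.


\section{Proofs}
\label{sec:proofs}

Both theorems and both corollaries follow from one deterministic fact.

\begin{lemma}\label{lem:main}
Let $a,b\ge0$. Let $\bte\in\RR^p$ be any vector for which the numbers
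$c_j=\lan f-f_{\bte},\ph_j\ran$ satisfy
\begin{equation}\label{corr}
|c_j|\le b\,\nu_j,\qquad c_j\theta_j\ge a\,\nu_j|\theta_j|,\qquad j\in\calP .
\end{equation}
Then $\|f_{\bte}-f\|_2^2\le\|f_{\bt}-f\|_2^2+2b|\bt|_{\calP}$ for every $\bt$.
If, in addition, $b\le\mu a$ and $J$ satisfies {\bf A}, then
\[
\|f_{\bte}-f\|_2^2\le\|f_{\bt}-f\|_2^2+2(a+b)|\bt|_{J^c}+R^2,
\qquad R=\frac{b}{\kappa(\mu,J)}\Big(\sum_{j\in J}\nu_j^2\Big)^{1/2}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:main}.}
Put $\bd=\bt-\bte$. Squaring $f-f_{\bt}=(f-f_{\bte})-f_{\bd}$ gives
\[
\Delta:=\|f_{\bte}-f\|_2^2-\|f_{\bt}-f\|_2^2
=2\sum_{j=1}^pc_jd_j-\|f_{\bd}\|_2^2 .
\]
By \eqref{corr} and $|\theta_j|\ge|d_j|-|t_j|$,
\begin{equation}\label{termwise}
c_jd_j\ \le\ b\nu_j|t_j|-a\nu_j|\theta_j|
\ \le\ (a+b)\nu_j|t_j|-a\nu_j|d_j| .
\end{equation}
The first of these inequalities already gives $\Delta\le2b|\bt|_{\calP}$.

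For the second claim, note that $b|\bd|_J-a|\bd|_{J^c}\le R\|f_{\bd}\|_2$.
Indeed, if $|\bd|_{J^c}\le\mu|\bd|_J$ this follows from \eqref{kappa}, and
otherwise the left side is at most zero because $b\le\mu a$. Using
$c_jd_j\le b\nu_j|d_j|$ on $J$ and \eqref{termwise} on $J^c$, we obtain
\[
\Delta\ \le\ 2(a+b)|\bt|_{J^c}+2R\|f_{\bd}\|_2-\|f_{\bd}\|_2^2
\ \le\ 2(a+b)|\bt|_{J^c}+R^2 . \qquad\Box
\]

\medskip
\noindent{\bf Proof of Theorems \ref{th:slow} and \ref{th:fast}.}
By \eqref{noise},
\begin{equation}\label{tail}
\PP(|\xi_j|\ge\al_0\nu_j)\le2e^{-\al_0^2/(2\eps)}=2p^{-\tau-1}.
\end{equation}
So, with probability at least $1-2p^{-\tau}$, we have $|\xi_j|<\al_0\nu_j$ for
all $j$. We work on this event. A minimizer $\hbte$ exists there, because
$L(\bt)\ge\sum_j(\al\nu_j-|\xi_j|)|t_j|-\|f\|_2^2$ tends to infinity with $\bt$.

Adding $h$ to the single coefficient $\hte_j$ changes $L$ by
\begin{equation}\label{onevar}
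h^2-2h(c_j+\xi_j)+2\nu_j\big[\al|\hte_j+h|-\al|\hte_j|\big]\ \ge\ 0,
\end{equation}
where $c_j=\lan f-f_{\hbte},\ph_j\ran$. The bracket is at most $\al|h|$, and it
equals $-\al|h|$ if $h$ is a small step from $\hte_j\ne0$ towards zero. Dividing
by $|h|$ and letting $h\to0$ gives, respectively,
\[
|c_j+\xi_j|\le\al\nu_j,\qquad (c_j+\xi_j)\hte_j\ge\al\nu_j|\hte_j| .
\]
Hence $\hbte$ satisfies \eqref{corr} with $a=\al-\al_0$ and $b=\al+\al_0$. The
condition $b\le\mu a$ is the same as $\al\ge\al_0(\mu+1)/(\mu-1)$, and
$2(a+b)=4\al$. Lemma~\ref{lem:main} now gives Theorem~\ref{th:slow} and
\eqref{fast}. For \eqref{fastproj}, take $\bt$ supported on $J$ with
$f_{\bt}=f_{\calL_J}$. \hfill$\Box$

\bigskip
This completes the proof of the main theorem. The remaining arguments concern
the side statements.

\medskip
\noindent{\bf Proof of Corollary \ref{cor:nonconvex}.}
Inequality \eqref{onevar} holds for small $h$, with the bracket replaced by
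$\pi(|\hte_j+h|)-\pi(|\hte_j|)$. By \eqref{slopes}, this is at most $\al_+|h|$,
and at most $-\al_-|h|$ for a small step towards zero. Hence \eqref{corr} holds
with $a=\al_--\al_0$ and $b=\al_++\al_0$, and Lemma~\ref{lem:main} applies.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{cor:mixture}.}
By Fubini's theorem, $\EE\psi_j(Y_1)=\lan f,\ph_j\ran$. Hoeffding's inequality
\cite{hoeffding} states that the average of $n$ independent variables with
values in $[-\nu,\nu]$ deviates from its mean by $x\nu$ or more with probability
at most $2e^{-nx^2/2}$. Thus \eqref{tail} holds whenever $\eps\ge1/n$, and
\eqref{tail} is the only property of the noise used above. \hfill$\Box$

\medskip
\noindent{\bf Proof of the claim in Remark \ref{rem:factor}.}
Let $\calH_1=\calH_2=\ell^2$ with standard basis $(e_k)$. Put $Qe_k=e_k$ for
$k\le p$ and $Qe_k=e_k/k$ for $k>p$. Take $\ph_j=\psi_j=e_j$, $f=0$,
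$\eps=\tau=1$ and $\mu=9$. Then $\al_0=2\sqrt{\log p}$, and the prescribed
penalty level is $\al=\frac52\sqrt{\log p}$. Since $\kappa(\mu,\{1\})=1$, the
choice $\bt=0$, $J=\{1\}$ bounds the right side of \eqref{fast} by
$\frac{81}{4}\log p$.

With $\al$ in place of $2\al$ in \eqref{crit}, the minimizer satisfies
$|\hte_j|=(|\hbe_j|-\frac54\sqrt{\log p})_+$, where the $\hbe_j$ are independent
standard normal variables. The number of indices with $|\hte_j|\ge1$ is
therefore binomial with mean $p^{1-25/32+o(1)}=p^{7/32+o(1)}$. By Chebyshev's
inequality, $\|f_{\hbte}-f\|_2^2\ge p^{1/5}$ with probability tending to one as
$p\to\infty$. So \eqref{fast} fails. \hfill$\Box$


\begin{thebibliography}{99}

\bibitem{bellec}
Bellec, P.C., Tsybakov, A.B. (2016)
Bounds on the prediction error of penalized least squares estimators with
convex penalty. \texttt{arXiv:1609.06675}.

\bibitem{brt}
Bickel, P.J., Ritov, Y., Tsybakov, A.B. (2009)
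Simultaneous analysis of Lasso and Dantzig selector.
{\it Ann. Statist.}, {\bf 37}, 1705--1732.

\bibitem{btw}
Bunea, F., Tsybakov, A., Wegkamp, M. (2007)
Sparsity oracle inequalities for the Lasso.
{\it Electron. J. Stat.}, {\bf 1}, 169--194.

\bibitem{cavalier}
Cavalier, L., Golubev, G.K., Picard, D., Tsybakov, A.B. (2002)
Oracle inequalities for inverse problems.
{\it Ann. Statist.}, {\bf 30}, 843--874.

\bibitem{dhl}
Dalalyan, A.S., Hebiri, M., Lederer, J. (2017)
On the prediction performance of the Lasso.
{\it Bernoulli}, {\bf 23}, 552--581.

\bibitem{donoho}
Donoho, D.L. (1995)
Nonlinear solution of linear inverse problems by wavelet-vaguelette
decomposition. {\it Appl. Comput. Harmon. Anal.}, {\bf 2}, 101--126.

\bibitem{lars}
Efron, B., Hastie, T., Johnstone, I., Tibshirani, R. (2004)
Least angle regression. {\it Ann. Statist.}, {\bf 32}, 407--499.

\bibitem{elsener}
Elsener, A., van de Geer, S. (2018)
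Sharp oracle inequalities for stationary points of nonconvex penalized
M-estimators. \texttt{arXiv:1802.09733}.

\bibitem{feng}
Feng, L., Zhang, C.-H. (2017)
Sorted concave penalized regression. \texttt{arXiv:1712.09941}.

\bibitem{gupta}
Gupta, P., Pensky, M. (2016)
Solution of linear ill-posed problems using random dictionaries.
\texttt{arXiv:1605.07913}.

\bibitem{hoeffding}
Hoeffding, W. (1963)
Probability inequalities for sums of bounded random variables.
{\it J. Amer. Statist. Assoc.}, {\bf 58}, 13--30.

\bibitem{klt}
Koltchinskii, V., Lounici, K., Tsybakov, A.B. (2011)
Nuclear-norm penalization and optimal rates for noisy low-rank matrix
completion. {\it Ann. Statist.}, {\bf 39}, 2302--2329.

\bibitem{loh}
Loh, P.-L., Wainwright, M.J. (2013)
Regularized M-estimators with nonconvexity: statistical and algorithmic theory
for local optima. \texttt{arXiv:1305.2436}.

\bibitem{pensky}
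Pensky, M. (2016)
Solution of linear ill-posed problems using overcomplete dictionaries.
{\it Ann. Statist.}, {\bf 44}, 1739--1764. \texttt{arXiv:1408.3386}.

\bibitem{sunzhang}
Sun, T., Zhang, C.-H. (2012)
Scaled sparse linear regression. {\it Biometrika}, {\bf 99}, 879--898.

\bibitem{geer}
van de Geer, S. (2016)
{\it Estimation and Testing Under Sparsity.}
Lecture Notes in Mathematics, {\bf 2159}, Springer.

\bibitem{yezhang}
Ye, F., Zhang, C.-H. (2010)
Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in
$\ell_r$ balls. {\it J. Mach. Learn. Res.}, {\bf 11}, 3519--3540.

\end{thebibliography}
\end{document}
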